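# Restriction of a Gibbs Field on a Graph: Markovianity and Minimality from One Conditional Density

Claude

*Autonomous unpublished manuscript*

**Abstract—Pérez and Heitz showed that the restriction of a Gibbs field on a finite graph is Markovian on an explicit graph, and gave irreducibility conditions under which that graph is minimal. A short, self-contained proof of both results is presented. A retained site is grouped with the discarded components that it touches, and the conditional density of this one block is written down. Markovianity follows from the tower property, and minimality from the logarithm of the same formula. The proof needs no factorization of the restricted law, no separation theorem, and no canonical potentials. In the minimality result, potentials carried by the same set are added together, and functions are compared almost everywhere. Two examples show that the result fails if either convention is dropped.**

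**Index Terms—Markov random fields, restriction, marginalization, minimal neighborhood, irreducible potential, subsampling.**

## I. Introduction

Subsampling an image model, keeping one level of a pyramid, and applying a stochastic coarsening all amount to observing a Markov random field (MRF) on a subset $A$ of its sites. The cost of updating a site of the observed field depends on the size of its new neighborhood. Pérez and Heitz proved that it suffices to join two sites of $A$ when they are adjacent or border the same component of the discarded set [7, Theorem 2]. They also gave conditions under which none of these edges can be removed [7, Theorem 3].

The first result has two standard proofs. The *factorization* proof, given in [7] and by Castillo *et al.* [1], integrates out all discarded sites. It checks that the resulting factors are carried by cliques of the new graph, and then passes from factorization to Markovianity. The *separation* proof, whose shortest version known to us is in Younes [9, Proposition 14.23], starts from the theorem that a Gibbs field is globally Markovian. It converts paths of the old graph into paths of the new one, and so transfers separation statements. Koster [4] treats marginalization for a larger class of graphs. Yeung *et al.* [8] and Lang *et al.* [5] show that the new graph is the smallest one valid for all fields at once.

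The second result is of a different kind, since it concerns one given field. Its proof in [7] builds a new interaction on $A$ and applies a characterization of minimal graphs, which is derived there using canonical potentials and Möbius inversion.

In this paper both results are read from one conditional density. The observation behind the proof is that *the new neighborhood of a site is the old neighborhood of a block containing it*. Compared with the factorization proof, this removes the component integrals and the new cliques from the proof of Markovianity. Compared with the separation proof, it removes the global Markov theorem and the conversion of paths. It also gives a formula from which minimality follows, which the separation proof does not.

The ingredients are classical. The conditional density of a block is the usual Gibbs specification [2]. Forming a block from connected components is also the device used to prove that factorization implies the global Markov property [6, Ch. 3], and our first proof may be viewed as the separation proof reduced to the only cut that matters. Choosing a maximal set and freezing the other variables is taken from the proof of [7, Proposition 3]. Adding the contributions of different components to the same set is done in [1]. The contribution here is the shorter route, together with two clarifications of the minimality statement. No result of these works is assumed.

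Section II fixes the notation. Section III proves the two theorems. Section IV shows why the clarifications are needed and extends the first proof to fields without densities. Section V concludes.

## II. Gibbs Fields on Finite Graphs

### A. Graph Notation

Let $G=[S,\mathcal G]$ be a finite simple nondirected graph. The *neighborhood* $\mathcal G_B$ of $B\subset S$ consists of the sites outside $B$ that are adjacent to a site of $B$. We write $\mathcal G_s$ for $\mathcal G_{\{s\}}$ and $B-s$ for $B-\{s\}$. A *clique* is a nonempty set of pairwise adjacent sites. A clique that meets $B$ is therefore contained in $B\cup\mathcal G_B$.

### B. Gibbs Fields and Conditional Densities

Each site takes values in a $\sigma$-finite measure space $(\Lambda,\mathcal E,\kappa)$. We write $x_B=(x_s)_{s\in B}$, and $\mathrm dx_B$ for the product measure on $\Lambda^B$. Functions are measurable and are identified when they agree almost everywhere (a.e.). A function *ignores* $x_t$ if it agrees a.e. with a function of the other variables.

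*Definition 1:* A field $X=(X_s)_{s\in S}$ is *Markovian* on $G$ if, for all $s\in S$ and $T\in\mathcal E$,
$$\Pr\{X_s\in T\mid X_{S-s}\}=\Pr\{X_s\in T\mid X_{\mathcal G_s}\}\quad\text{almost surely.}$$

*Definition 2:* $X$ is a *Gibbs field* on $G$ if it has a density $Z^{-1}e^{-U}$ with $U=\sum_c V_c$, where $V_c$ is a real function of $x_c$ and $V_c=0$ unless $c$ is a clique.

As in [7, Section III-B], the field is given together with its potentials $V_c$. For $B\subset S$, put
$$U_B\triangleq\sum_{c\cap B\neq\emptyset}V_c,\qquad Z_B\triangleq\int e^{-U_B}\,\mathrm dx_B .$$
Then $U_B$ is a function of $x_{B\cup\mathcal G_B}$, and $Z_B$ is a function of $x_{\mathcal G_B}$. Since $U-U_B$ does not involve $x_B$, the density of $X_{S-B}$ is $Z^{-1}e^{-(U-U_B)}Z_B$. Hence $0<Z_B<\infty$ a.e., and division gives the conditional density
$$p(x_B\mid x_{S-B})=e^{-U_B}/Z_B. \tag{1}$$

## III. Restriction of a Gibbs Field to a Set of Sites

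### A. Minimal Graphs and Irreducible Functions

*Definition 3:* A graph on which a field is Markovian is *minimal* for that field if, for every site $s$ and every neighbor $t$ of $s$, the conditional law of $X_s$ given all other variables depends on $X_t$.

For a field with a positive density, this means that the conditional density of $X_s$ does not ignore $x_t$.¹

*Definition 4:* Let $|c|\ge2$. A function of $x_c$ is *irreducible* if it is not a finite sum of functions of $x_b$, where $b$ ranges over proper subsets of $c$. In particular, it is nonzero.²

*Lemma 1:* An irreducible function of $x_c$ is not a finite sum of real functions of $x_S$ each of which ignores some variable of $c$.

*Proof:* By Fubini's theorem, $x_{S-c}$ could be fixed at a value for which such an identity holds for almost every $x_c$. Each summand would become a function on a proper subset of $c$. ∎

> ¹ If removing $X_t$ from the conditioning leaves the conditional law unchanged, multiply each of the two conditional densities by the density of all variables other than $X_s$. The resulting probability densities give the same mass to every measurable rectangle, so they agree a.e.
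>
> ² The a.e. and pointwise notions coincide for counting measure. They also coincide for a continuous function $f$ when $\Lambda\subset\mathbb R^q$ and $\kappa$ has full support. Indeed, if $f$ decomposes a.e., then $\sum_{b\subset c}(-1)^{|b|}f(y_b,x_{c-b})$ vanishes for almost all $(x,y)$, hence for all. Fixing $y$ gives a pointwise decomposition.

### B. Properties of the Restriction

Let $A\subset S$ be nonempty, and let $\overline A_i$, $i\in I$, be the connected components of $\overline A=S-A$. The graph $\tilde G_A=[A,\tilde{\mathcal G}]$ joins two distinct sites of $A$ when they are adjacent in $G$ or lie in a common $\mathcal G_{\overline A_i}$.

#### 1) Markovianity

**Theorem 1** ([7, Theorem 2]): *If $X$ is a Gibbs field on $G$, then $X_A$ is Markovian on $\tilde G_A$.*

*Proof:* Fix $s\in A$, and let $K$ consist of $s$ and the components $\overline A_i$ adjacent to $s$. A site of $\overline A$ adjacent to a site of $K$ already belongs to $K$. A site of $A-s$ is adjacent to $K$ exactly when it belongs to $\tilde{\mathcal G}_s$. Thus
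$$\mathcal G_K=\tilde{\mathcal G}_s\subset A-s\subset S-K. \tag{2}$$
By (1), the conditional density of $X_s$ given $X_{S-K}$ is
$$q_s\triangleq\frac1{Z_K}\int e^{-U_K}\,\mathrm dx_{K-s}, \tag{3}$$
a function of $x_s$ and $x_{\mathcal G_K}$ only. By (2) and the tower property of conditional expectation, $q_s$ is also the conditional density of $X_s$ given $X_{A-s}$, and given $X_{\tilde{\mathcal G}_s}$. ∎

#### 2) Minimality

The conditions of [7] concern the functions $V_i\triangleq-\ln Z_{\overline A_i}$. Suppose that each is written as a finite sum
$$V_i=\sum_k V_{i,k},$$
where $V_{i,k}$ is a real function of $x_{A_{i,k}}$ and $A_{i,k}\subset\mathcal G_{\overline A_i}$. The total potential carried by a set $c\subset A$ is
$$W_c\triangleq V_c+\sum_{(i,k):\,A_{i,k}=c}V_{i,k}.$$

**Theorem 2** (cf. [7, Theorem 3]): *Let $X$ be a Gibbs field on $G$. Then $\tilde G_A$ is minimal for $X_A$ if the following conditions hold, irreducibility being understood a.e.:*

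- *(H0) Each $V_c$ with $|c|\ge2$ is zero or irreducible, and each edge of $G$ lies in a clique $c$ with $V_c\ne0$.*
- *(H1′) $W_c$ is irreducible whenever $c$ is one of the sets $A_{i,k}$ and $|c|\geq 2$.*
- *(H2) For each $i$, any two distinct sites of $\mathcal G_{\overline A_i}$ lie in a common $A_{i,k}$.*

Condition (H0) is part of the standing assumption of [7], and (H2) is unchanged. In [7] the pieces $V_{i,k}$ are irreducible, and condition (H1) asks that $V_{i,k}+V_c$ be irreducible when $c=A_{i,k}$ is a clique. The new interaction [7, eq. (14)] assigns a single piece to each such set $A_{i,k}$, and thus presupposes that no set occurs twice. In that case (H1) implies (H1′), so Theorem 2 contains the original result. When sets are repeated, (H1) is not sufficient (Section IV-A).

*Proof:* Fix $s\in A$ and $t\in\tilde{\mathcal G}_s$, and let $K$ and $q_s$ be as above. Distinct components are not adjacent. Hence a clique meeting $K$ either meets exactly one component $\overline A_i\subset K$, or contains $s$ and lies in $A$. This gives
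$$U_K=\sum_{b:\,s\in b\subset A}V_b+\sum_{i:\,\overline A_i\subset K}U_{\overline A_i}.$$
The only discarded variables in $U_{\overline A_i}$ are those of $\overline A_i$, so the integral (3) factorizes:
$$-\ln q_s=\ln Z_K+\sum_{b:\,s\in b\subset A}V_b+\sum_{i:\,\overline A_i\subset K}V_i
=R+\sum_{b:\,s\in b\subset A}W_b. \tag{4}$$
Here $R$ ignores $x_s$: it collects $\ln Z_K$ and those pieces of the displayed $V_i$ for which $s\notin A_{i,k}$. No piece is missing, because $s\in A_{i,k}$ implies $\overline A_i\subset K$.

Some $c\subset A$ containing $s$ and $t$ has $W_c\ne0$. If $s$ and $t$ lie in a common $\mathcal G_{\overline A_i}$, this follows from (H2) and (H1′). Otherwise they are adjacent in $G$, and (H0) gives a clique $c\supset\{s,t\}$ with $V_c\ne0$. As $s$ and $t$ border no common component, $c$ neither meets $\overline A$ nor equals any $A_{i,k}$. Hence $W_c=V_c\neq0$.

Choose such a set $c$ maximal for inclusion. By (H0) and (H1′), $W_c$ is irreducible. By maximality, no other set $b$ with $W_b\ne0$ contains $c$. Thus every term on the right of (4), except $W_c$, ignores a variable of $c$. If $q_s$ ignored $x_t$, solving (4) for $W_c$ would contradict Lemma 1. ∎

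**Corollary 1** (cf. [7, Corollary 1]): *Under the hypotheses of Theorem 2, if one component of $\overline A$ is adjacent to every site of $A$, then the minimal graph of $X_A$ is complete.*

*Proof:* In this case $\tilde G_A$ is complete. ∎

## IV. Special Cases and Consequences

### A. Cancellation of Potentials

The following examples justify the two conventions used in Theorem 2. Fix $0<\theta<1$. For $0<|\alpha|<1$, the kernel $1+\alpha xy$ has rank two on $\{-1,1\}^2$ and on $[-1,1]^2$, so its logarithm is irreducible. Both examples therefore satisfy (H0). Their graphs are connected, and they are minimal by Theorem 2 with $A=S$, as [7] requires.

*1) Repeated Sets:* Let $G$ be the cycle $s,u,t,v$, let $\Lambda=\{-1,1\}$, and take one potential per edge, with
$$e^{-U}=(1+\theta x_sx_u)(1+\theta x_ux_t)(1+\theta x_sx_v)(1-\theta x_vx_t).$$
For $A=\{s,t\}$, the components $\{u\}$ and $\{v\}$ give
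$$V_1=-\ln(2+2\theta^2x_sx_t),\qquad V_2=-\ln(2-2\theta^2x_sx_t).$$
Each is a single irreducible piece on $\{s,t\}$, so (H2) holds. Condition (H1) of [7] is vacuous, since $\{s,t\}$ is not a clique. Yet $V_1+V_2$ is constant. Thus $X_s$ and $X_t$ are independent, and $\tilde G_A$ is not minimal. Irreducibility must be tested after pieces on the same set have been added.

*2) Null Sets:* Let $G$ be the triangle $s,t,u$, let $\Lambda=[-1,1]$ with Lebesgue measure, and let $A=\{s,t\}$. Keep the potentials on $\{s,u\}$ and $\{u,t\}$ from the first example, so that
$$V_1=-\ln\left(2+\tfrac23\theta^2x_sx_t\right).$$
Put $V_{\{s,t\}}=-V_1+\mathbf 1_{\{x_s=x_t\}}$. The sum $V_1+V_{\{s,t\}}$ is the indicator of the diagonal, which is not pointwise of the form $f(x_s)+g(x_t)$. So (H1) and (H2) hold in the pointwise sense. But $X_A$ is uniform on the square, and again $\tilde G_A$ is not minimal. Irreducibility must be understood a.e.

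### B. Fields without Densities and Infinite Graphs

The proof of Theorem 1 uses only one property of one block. Let $X$ now be any random field on a finite or countable graph. Call a set $B$ *screened* if the conditional probabilities of $X_B$ given $X_{S-B}$ agree with those given $X_{\mathcal G_B}$.

**Proposition 1:** *Let $D\subset A$, and let $K$ consist of $D$ and the components of $\overline A$ adjacent to $D$. If $K$ is screened for $X$ on $G$, then $D$ is screened for $X_A$ on $\tilde G_A$.*

*Proof:* As in (2), $\mathcal G_K=\tilde{\mathcal G}_D\subset A-D\subset S-K$. Since $D\subset K$, the conditional probabilities of $X_D$ given $X_{S-K}$ are functions of $X_{\mathcal G_K}$. By the tower property, they are unchanged on conditioning only on $X_{A-D}$, or only on $X_{\tilde{\mathcal G}_D}$. ∎

On a finite graph, the global Markov property says that every set is screened. Proposition 1 shows that restriction preserves this property, with no assumption of positivity. This is the form of Theorem 1 found in [8], [9].

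On a countable, locally finite graph, suppose only that finite sets are screened and that all components of $\overline A$ are finite. Then $K$ is finite for $D=\{s\}$, so $X_A$ is Markovian on $\tilde G_A$. This covers quincunx subsampling of a nearest-neighbor Gibbs measure on $\mathbb Z^2$. Neither standard proof applies there as it stands: a joint density need not exist, and infinite-volume Gibbs measures need not be globally Markovian [3].

## V. Conclusion

The neighborhood of a site in $\tilde G_A$ is the neighborhood in $G$ of the block formed by that site and the discarded components next to it. For a Gibbs field on a finite graph, conditioning on the exterior of this block proves that the restriction is Markovian. Under (H0), (H1′), and (H2), the logarithm of the same conditional density contains, for each neighbor, an irreducible term that the other terms cannot cancel, which proves minimality. As in [7], these conditions are sufficient ones, and they must be checked for each model.
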